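\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Bin}{Bin}

\title[]{Depth Separation for Randomly Initialized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known separations between depth-2 and depth-3 neural networks use
specially designed targets. We study whether depth is also needed to
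express a typical network, a question raised by Poole, Lahiri, Raghu,
Sohl-Dickstein and Ganguli, and we show that it is. Consider a randomly
initialized ReLU network of any fixed depth at least $3$, with hidden
widths at least $d$, under the standard Gaussian measure on $\R^d$. With
probability at least $0.99$, the smallest depth-2 network that approximates
it to $L^2$ error $\epsilon$ has width
$\exp\bigl(\Theta(\epsilon^{-4/3}\log(d\epsilon^{4/3}))\bigr)$. This holds
from small constant $\epsilon$ down to $\epsilon$ of order $d^{-3/4}$, where
the width is exponential in $d$. The lower bound allows arbitrary weights
and activations in the depth-2 network. For deeper random networks with a
centered activation, such as $\tanh$, we obtain a separation at constant
error. Both lower bounds come from a general result: the high-degree part
of the Hermite expansion of a network in the weights of an inner layer
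cannot be captured by a short sum of ridge functions.
\end{abstract}
\maketitle

\section{Introduction}

Almost all neural networks used in practice have several hidden layers.
Yet one hidden layer (depth~2) is enough to approximate any continuous
function on a compact set~\cite{Cybenko,Leshno}. An advantage of depth in
expressive power must therefore be an advantage in size.

Depth separation theorems establish such an advantage. Eldan and
Shamir~\cite{EldanShamir} found a function that has a depth-3 approximation
of polynomial size and needs exponential width at depth~2, and
Telgarsky~\cite{Telgarsky} proved separations for growing depth. For
depth-2 networks with bounded weights, Daniely~\cite{Daniely} obtained a
separation on a product of spheres, and Bortolotto, Ganacim and
Oliveira~\cite{BGO} obtained one under Gaussian measure. Other results cover
non-oscillating targets~\cite{SafranLee,NDL,SRV}, unrestricted weights under
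product distributions~\cite{Product}, and larger fixed depths~\cite{Safran}.
In each of these works the target is built for the purpose.

Poole et al.~\cite{Poole} asked whether such targets are rare, or whether a
generic deep network is already beyond the reach of shallow ones. They gave
mean-field evidence for the second alternative: in the chaotic phase, a
random network stretches curves by a factor exponential in its depth. This
gives no superpolynomial bound at constant depth. For convolutional
arithmetic circuits, Cohen, Sharir and Shashua~\cite{CSS} proved that depth
is efficient for almost all weights, but the corresponding statement fails
for convolutional ReLU networks~\cite{CohenShashua}.

Later results suggested that random ReLU networks may be rather simple.
Along a line, their expected number of linear pieces is only linear in the
number of neurons~\cite{HaninRolnick}. Their infinite-width kernels have the
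same eigenvalue decay at every depth~\cite{BiettiBach}. Closest to our
setting, Daniely, Srebro and Vardi~\cite{DSV} showed that wide random
networks of constant depth are within $\epsilon$ of polynomials of degree
$\mathrm{poly}(1/\epsilon)$, and deduced an approximation scheme for learning
them. The usual lower-bound methods do not tell us whether depth-2 networks
can do much better. Parameter counting~\cite{Maiorov} does not apply, since
the target has only polynomially many parameters. Lower bounds for random
features~\cite{YehudaiShamir,GMMM} require the hidden weights of the
approximant to be chosen before the target is seen.

\medskip

Here we prove that randomly initialized networks exhibit an exponential
separation from depth~2, starting at depth~3. For ReLU networks we determine
the necessary width up to a constant factor in the exponent. To our
knowledge, no superpolynomial lower bound was known for a randomly
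initialized, fully connected network of constant depth and polynomial width.

Some definitions are needed to state the results. Let $\gamma^d$ be the
standard Gaussian measure on $\R^d$, and let $\gamma=\gamma^1$. An
\emph{activation} is a Lipschitz, non-affine function $\sigma\colon\R\to\R$
with $\int\sigma^2\,d\gamma=1$. The \emph{random network} of depth $L$ and
hidden widths $m_1,\ldots,m_{L-1}$ is the function $f$ defined by
\[
  \phi_0(z)=\frac{z}{\sqrt d},\qquad
  \phi_l(z)=\frac{\sigma\bigl(A_l\phi_{l-1}(z)\bigr)}{\sqrt{m_l}}\in\R^{m_l},
  \qquad
  f(z)=\ip{b}{\phi_{L-1}(z)}.
\]
Here $\sigma$ acts coordinatewise, and the matrices $A_1,\ldots,A_{L-1}$ and
the vector $b$ have independent standard Gaussian entries. For
$\sigma(t)=\sqrt2\max(t,0)$, this is the usual ReLU
initialization~\cite{He}, up to a constant factor in the output. We set
\[
  n=\min\{d,m_1,\ldots,m_{L-1}\}.
\]

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the Gaussian
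$L^2$ norm of a function, with the weights held fixed. The symbols $\E$ and
$\norm{\cdot}_p$ refer to all the randomness, including an independent input
$Z\sim\gamma^d$. Thus $\norm{f}_2^2=\E f(Z)^2=\E\norm{f}^2$.

Let $\cR_r$ be the set of sums of $r$ ridge functions,
\[
  z\longmapsto\sum_{i=1}^r g_i\bigl(\ip{v_i}{z}\bigr),
  \qquad |v_i|=1,\quad g_i\in L^2(\gamma),
\]
and let $\err_r(u)=\inf_{N\in\cR_r}\norm{u-N}$. The set $\cR_r$ contains every
depth-2 network of width $r$ with activations of polynomial growth, whatever
its weights. The infimum is taken after the weights of the target are drawn.

Our general lower bound uses the Hermite expansion of a network in its
\emph{weights}. If $u$ depends on a Gaussian matrix $A$, let $Q_{<k}u$ be its
orthogonal projection onto the polynomials of degree less than $k$ in the
entries of $A$, with the input and all other weights held fixed. Let
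$Q_{\ge k}u=u-Q_{<k}u$. The letter $k$ always denotes an integer.

\begin{theorem}
\label{thm:general}
For every activation $\sigma$ and every $\ell\ge1$ there are $c,C>0$ with the
following property. Let $A$ be a standard Gaussian matrix with $m_\ell$
columns and any number of rows, and let
\[
  u(z)=F\bigl(z,A\phi_\ell(z)\bigr),
\]
where $F$ is a Lipschitz function, possibly random, and
$(F,A_1,\ldots,A_\ell)$ is independent of $A$. Suppose that $\norm{u}_6\le M$
and $\norm{\nabla u}_2\le M$. If $C\le k\le n/C$ and $r\le(n/k)^{ck}$, then
\[
  \E\,\err_r(u)^2\;\ge\;(1-e^{-ck})\norm{Q_{\ge k}u}_2^2-M^2(k/n)^{ck}.
\]
\end{theorem}

The function $F$ stands for the rest of the network. It may contain further
layers, biases, skip connections, or a deterministic shift of $A$. When $A$
is the last hidden layer, the theorem reduces the problem to polynomial
approximation of the activation.

\begin{corollary}
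\label{cor:criterion}
For every activation $\sigma$ and every $L\ge3$ there are $c,C>0$ such that the
following holds. Let $C\le k\le n/C$ and $\epsilon\ge C/\sqrt n$, and suppose
that $\sigma$ is at distance at least $\epsilon$ in $L^2(\gamma)$ from the
polynomials of degree less than $k$. Then
\[
  \E\,\err_r(f)^2\ge\epsilon^2/10\qquad\text{for all }r\le(n/k)^{ck}.
\]
\end{corollary}

\begin{proof}
Take $\ell=L-2$ and $A=A_{L-1}$. By \eqref{eq:M} below, $M$ can be taken to be
a constant. Let $E(s)$ be the distance from $\sigma(s\,\cdot)$ to the
polynomials of degree less than $k$. Averaging over $b$ gives
$\norm{Q_{\ge k}f}_2=\norm{E(|\phi_\ell(Z)|)}_2$. The function $E$ is
$\Lip(\sigma)$-Lipschitz, so by Lemma~\ref{lem:concentration} this norm is at
least $\epsilon-O(n^{-1/2})\ge\epsilon/2$. For large $C$ we have
$e^{-ck}\le1/2$ and $(k/n)^{ck}\le1/n$, and Theorem~\ref{thm:general} gives
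the lower bound $\epsilon^2/8-M^2/n\ge\epsilon^2/10$.
\end{proof}

As in \cite{Daniely,BGO}, we prove Theorem~\ref{thm:general} by showing that
a high-degree part of the target has little correlation with ridge
functions. Those works use the symmetry of the target. A random network has
no such symmetry, and we average over its weights instead. We write the input
as $(x+y)/\sqrt2$ and view functions as matrices indexed by $x$ and $y$. Sums
of few ridge polynomials then have low rank. On the other hand, the
nonlinearity of the lower layers gives each entry of the matrix its own
direction in feature space. The part of the target that has high degree along
these directions has a very small operator norm, which we bound by a fourth
moment. This last step is the discrepancy method of communication
complexity~\cite{BNS}. Rank has also been used to obtain lower bounds without
weight restrictions in \cite{CSS,AYB}.

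For ReLU networks, we obtain a lower bound in probability and a matching
upper bound.

\begin{theorem}
\label{thm:relu}
Let $\sigma(t)=\sqrt2\max(t,0)$ and $L\ge3$. There are $c,C>0$, depending only
on $L$, such that the following holds whenever $C\le k\le n/C$.
\begin{enumerate}
\item[\textup{(i)}] With probability at least $1-Cn^{-1/2}-e^{-ck}$,
\[
  \err_r(f)\ge c\,k^{-3/4}\qquad\text{for all }r\le(n/k)^{ck}.
\]
\item[\textup{(ii)}] There is a depth-2 ReLU network $\mathcal N$, depending
on $f$, of width at most $(d/k)^{Ck}$, such that
\[
  \E\norm{f-\mathcal N}^2\le C\,k^{-3/2}.
\]
\end{enumerate}
\end{theorem}

For the first part, we apply Theorem~\ref{thm:general} to a test function that
oscillates near the kinks of the last hidden layer. For the second, we bound
the Hermite tail of $f$ in the input and convert the low-degree part into a
ReLU network. In terms of the accuracy, the result reads as follows.

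\begin{corollary}
\label{cor:width}
Let $f$ be a random ReLU network of depth $L\ge3$ with hidden widths at least
$d$. Let $w(\epsilon)$ be the least width of a depth-2 ReLU network
$\mathcal N$ with $\norm{f-\mathcal N}\le\epsilon$. There are $c,C>0$,
depending only on $L$, such that:
\begin{enumerate}
\item[\textup{(i)}] For each $\epsilon\in[Cd^{-3/4},1/C]$, with probability at
least $0.99$,
\[
  c\,\epsilon^{-4/3}\log(d\epsilon^{4/3})\le\log w(\epsilon)
  \le C\,\epsilon^{-4/3}\log(d\epsilon^{4/3}).
\]
\item[\textup{(ii)}] With probability at least $1-Cd^{-1/2}$, we have
$w(cd^{-3/4})\ge e^{cd}$.
\end{enumerate}
\end{corollary}

In particular, all but a vanishing fraction of the depth-3 networks with two
hidden layers of $d$ neurons witness an exponential separation. Moreover, no
algorithm that outputs a depth-2 network can learn these random targets in
time $\mathrm{poly}(d,1/\epsilon)$.

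At a fixed accuracy and a fixed depth, polynomial width suffices, by
part~(i). Our last result gives a separation at constant accuracy when the
depth grows, however slowly. It applies to the normalized hyperbolic tangent,
for which the network lies in the chaotic phase of \cite{Poole}. The bound is
doubly exponential in the depth, and reaches $\exp(n^{\Omega(1)})$ at
logarithmic depth.

\begin{theorem}
\label{thm:centered}
For every activation with $\int\sigma\,d\gamma=0$ there are $c,C>0$ such that,
if $C\le L\le c\log n$ and $r\le n^{\exp(cL)}$, then
\[
  \E\,\err_r(f)^2\ge(1-e^{-cL})\,\E\norm{f}^2.
\]
\end{theorem}

Section~\ref{sec:hermite} contains two lemmas on Hermite expansions, one for
the input and one for the weights. Section~\ref{sec:features} describes the
geometry of the random features $\phi_\ell$. These ingredients give
Theorem~\ref{thm:general} in Section~\ref{sec:lower}, and the separations are
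deduced in Section~\ref{sec:separation}. Within proofs, the constants $c$ and
$C$ may change from line to line. They have the same dependencies as in the
statement being proved.

\section{Hermite Expansions in the Input and in the Weights}
\label{sec:hermite}

We begin with standard facts, for which we refer to
\cite[Chapters~3--5]{Janson}. Let $h_q$ be the probabilists' Hermite
polynomials and let $H_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. The functions
$H_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2(\gamma^d)$. Let
$P_q$ be the projection onto the span of those with $|\alpha|=q$, and define
$P_{<q}$ and $P_{\ge q}$ accordingly. If $Z,Z'$ are $\rho$-correlated standard
Gaussian vectors and $g$ is a fixed Lipschitz function, then
\begin{equation}
\label{eq:mehler}
  \E\,g(Z)g(Z')=\sum_q\rho^q\norm{P_qg}^2,
  \qquad
  \norm{\nabla g}^2=\sum_q q\norm{P_qg}^2.
\end{equation}
By hypercontractivity, for $p\ge2$ the Gaussian $L^p$ norm of a polynomial of
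degree $q$ is at most $(p-1)^{q/2}$ times its $L^2$ norm. The range of $P_q$
is isometric to the space of symmetric $q$-tensors. Under this isometry,
conditional expectation given an orthogonal projection $\Pi Z$ acts as
$\Pi^{\otimes q}$. Finally, for $v\ne0$ (see \cite[Lemma~2.1]{BGO}),
\begin{equation}
\label{eq:ridge}
  |v|^q\,h_q\bigl(\ip{v}{z}/|v|\bigr)
  =\sum_{|\alpha|=q}\frac{q!}{\alpha!}\,v^\alpha H_\alpha(z).
\end{equation}

For a function $g$ on $\R^d$, put $g^\sharp(x,y)=g\bigl((x+y)/\sqrt2\bigr)$.
This defines an isometry from $L^2(\gamma^d)$ into
$L^2(\gamma^d\otimes\gamma^d)$. We regard an element $K$ of the latter space as
the kernel of a Hilbert--Schmidt operator, with singular values $s_i$, and
write
\[
  \norm{K}_\square^4=\sum_i s_i^4
  =\int\prod_{a,b\in\{1,2\}}K(x_a,y_b)\,d\gamma^{4d}(x_1,x_2,y_1,y_2).
\]
This norm controls the correlation with sums of ridge functions, with no
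assumption on the individual summands.

\begin{lemma}
\label{lem:rank}
For every $N\in\cR_r$, every integer $D\ge1$ and every kernel $K$,
\[
  \bigl|\ip{(P_{<D}N)^\sharp}{K}\bigr|\le\sqrt{rD}\,\norm{N}\,\norm{K}_\square.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ridge}, $P_{<D}$ maps a ridge function with direction $v$ to a
polynomial of degree less than $D$ in $\ip{v}{z}$. The corresponding kernel
has the form $\sum_{i<D}\ip{v}{x}^ip_i(y)$, so it has rank at most $D$. Hence
$(P_{<D}N)^\sharp$ has rank at most $rD$ and trace norm at most
$\sqrt{rD}\,\norm{N}$. The operator norm of $K$ is at most $\norm{K}_\square$.
\end{proof}

We turn to the weights. The next lemma isolates the part of a function of $Av$
that has high degree along a second direction $e$. We write $\Pi_V$ for the
orthogonal projection onto a subspace $V$.

\begin{lemma}
\label{lem:direction}
Let $A$ be a standard Gaussian $m'\times m$ matrix, and let $v,e\in\R^m$ be
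unit vectors with $\tau=|\ip{v}{e}|>0$. Let $G\in L^6(\gamma^{m'})$,
$S=G(Av)$ and $j\ge1$. Let $S'$ be the part of $S$ of Hermite degree at least
$j$ in $Ae$, with $A\Pi_{e^\perp}$ held fixed. Then $S'$ is a function of
$(Av,Ae)$, and:
\begin{enumerate}
\item[\textup{(a)}]
$\norm{S-S'}_2^2=\sum_q\norm{P_qG}^2\Pr\bigl(\Bin(q,\tau^2)<j\bigr)$;
\item[\textup{(b)}] $\norm{S'}_6\le3^j\norm{S}_6$;
\item[\textup{(c)}] for every subspace $V\subseteq\R^m$, with
$\delta=|\Pi_Ve|$,
\[
  \bigl\|\E[S'\mid A\Pi_V]\bigr\|_2\le(2\delta/\tau^2)^j\norm{S}_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After changing the sign of $e$ if necessary, write $v=\tau e+w$ with
$w\perp e$. Both $S$ and $S'$ are functions of $(Ae,Aw)$, which gives the first
assertion.

The degree-$q$ component of $S$ corresponds to the tensor
$T_q\otimes v^{\otimes q}$, where $T_q$ is the tensor of $P_qG$. Expand
$v^{\otimes q}=\sum_{I\subseteq\{1,\ldots,q\}}v_I$, where $v_I$ has the factor
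$\tau e$ in the positions of $I$ and the factor $w$ elsewhere. The degree-$q$
component of $S'$ corresponds to $T_q\otimes\sum_{|I|\ge j}v_I$. The tensors
$v_I$ are orthogonal and $|v_I|^2=\tau^{2|I|}(1-\tau^2)^{q-|I|}$, which
proves (a).

Given $Aw$, the difference $S-S'$ is the projection of $S$ onto the
polynomials of degree at most $j-1$ in $Ae$. By hypercontractivity, its
conditional $L^6$ norm is at most $5^{(j-1)/2}$ times the conditional $L^2$
norm of $S$. Thus $\norm{S'}_6\le(1+5^{(j-1)/2})\norm{S}_6$, and (b) follows.

Part (c) is trivial if $2\delta>\tau^2$. Otherwise, since
$|w|\le1-\tau^2/2$,
\begin{align*}
  \Bigl|\Pi_V^{\otimes q}\sum_{|I|\ge j}v_I\Bigr|
  &\le\sum_{i\ge j}\binom qi\delta^i\Bigl(1-\frac{\tau^2}2\Bigr)^{q-i}\\
  &\le\Bigl(\frac{2\delta}{\tau^2}\Bigr)^j\sum_{i}\binom qi
     \Bigl(\frac{\tau^2}2\Bigr)^i\Bigl(1-\frac{\tau^2}2\Bigr)^{q-i}
   =\Bigl(\frac{2\delta}{\tau^2}\Bigr)^j.
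\end{align*}
This bound does not depend on $q$. Squaring it, multiplying by $|T_q|^2$ and
summing over $q$ proves (c).
\end{proof}

\section{Geometry of Random Features}
\label{sec:features}

This section constructs the directions $e$ to which
Lemma~\ref{lem:direction} will be applied. Let
\[
  \kappa(\rho)=\sum_q\norm{P_q\sigma}^2\rho^q,
\]
and let $\kappa_l$ be the $l$-fold composition of $\kappa$. We have
$\kappa(1)=1$, and by \eqref{eq:mehler} $\kappa$ is $\Lip(\sigma)^2$-Lipschitz
on $[-1,1]$. Since $\sigma$ is not affine, $\kappa$ is strictly increasing and
strictly convex on $[0,1]$, and so is $\kappa_l$ for $l\ge1$.

Inner products of random features concentrate around $\kappa_l$, as shown by
Daniely, Frostig and Singer~\cite{DFS}. We need the following moment version.

\begin{lemma}
\label{lem:concentration}
There is $C_0$, depending only on $\sigma$, such that the following holds for
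$\rho\in[0,1]$ and $2\le p\le n$.
\begin{enumerate}
\item[\textup{(a)}] If $Z,Z'$ are $\rho$-correlated and $l\ge0$, then
\[
  \bigl\|\ip{\phi_l(Z)}{\phi_l(Z')}-\kappa_l(\rho)\bigr\|_p
  \le C_0^{l+1}\sqrt{p/n}.
\]
\item[\textup{(b)}] If $l\ge2$ and $\phi_l'$ is obtained from $\phi_l$ by
replacing $A_2$ with a $\rho$-correlated copy, then
\[
  \bigl\|\ip{\phi_l(Z)}{\phi_l'(Z)}-\kappa_{l-1}(\rho)\bigr\|_p
  \le C_0^{l+1}\sqrt{p/n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(t)$ be the $2\times2$ matrix with diagonal entries $1$ and
off-diagonal entries $t$. We measure distances between matrices by the largest
entry. Consider one layer, of width $m\ge n$. Given the previous layers, its
two vectors of pre-activations consist of independent pairs $(G_i,G_i')$ with
a common law $N(0,\Sigma)$. Fix $t\in[0,1]$ and let $\eta$ be the distance
from $\Sigma$ to $\Gamma(t)$. Let $\Sigma'$ be the Gram matrix of
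$\sigma(G)/\sqrt m$ and $\sigma(G')/\sqrt m$, and let $\eta'$ be its distance
to $\Gamma(\kappa(t))$. We claim that
\begin{equation}
\label{eq:step}
  \norm{\eta'}_p\le C\bigl(\norm{\eta}_p+\sqrt{p/n}\bigr).
\end{equation}

First, the conditional mean of $\Sigma'$ is within $C\eta$ of
$\Gamma(\kappa(t))$. If $\eta>1/2$, this holds because its entries are
$O(1+\eta)$. If $\eta\le1/2$, the standard deviations of $G_i$ and $G_i'$ are
within $\eta$ of $1$ and their correlation is within $4\eta$ of $t$, so it
holds because $\sigma$ and $\kappa$ are Lipschitz. Second, each entry of
$\Sigma'$ is conditionally an average of $m$ independent variables of
subexponential norm $O(1+\eta)$. By Bernstein's
inequality~\cite[Theorem~2.8.1]{Vershynin}, its conditional $L^p$ deviation
from the mean is at most $C(1+\eta)\sqrt{p/m}$. This proves \eqref{eq:step}.

Bernstein's inequality also shows that the Gram matrix of $\phi_0(Z)$ and
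$\phi_0(Z')$ is within $C\sqrt{p/d}$ of $\Gamma(\rho)$ in $L^p$. Iterating
\eqref{eq:step} gives (a). For (b), start the iteration at the second layer,
where $\Sigma=|\phi_1(Z)|^2\,\Gamma(\rho)$.
\end{proof}

We record two consequences. Taking $p$ proportional to $n$ shows that, for
fixed $l$, a deviation of any fixed size in (a) has probability at most
$Ce^{-cn}$. Also, $\E f(Z)^6=15\,\E|\phi_{L-1}(Z)|^6$, and the chain rule gives
$\E|\nabla\phi_l(Z)|^2\le\Lip(\sigma)^{2l}$ for the Frobenius norm of the
Jacobian. Hence, for $n\ge3$ and some $C_1$ depending only on $\sigma$,
\begin{equation}
\label{eq:M}
  \norm{f}_6+\norm{\nabla f}_2\le C_1^L.
\end{equation}

Now fix $\ell\ge1$ and define
\[
  \lambda=\kappa_\ell(\tfrac12)-\kappa_\ell(0)>0,
  \qquad
  \beta=1-2\kappa_\ell(\tfrac12)+\kappa_\ell(0)\in(0,1].
\]
Let $\Phi=\phi_\ell^\sharp$. With the weights fixed, we split $\Phi=U+W$ into
an additive part and an interaction, as in the Hoeffding decomposition:
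\[
  U(x,y)=\iint\bigl(\Phi(x,y')+\Phi(x',y)-\Phi(x',y')\bigr)
  \,d\gamma^d(x')\,d\gamma^d(y'),
  \qquad W=\Phi-U.
\]
Call $(x,y)$ \emph{good} if $\ip{W}{\Phi}^2>\frac\beta2|W|^2|\Phi|^2$ at
$(x,y)$. At a good point, both $W$ and $\Phi$ are nonzero.

Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent with law $\gamma^d$.
Write $\Phi_{ab}=\Phi(X_a,Y_b)$, and similarly for other kernels. The next
proposition says that the interaction at one corner of a random rectangle is
nearly orthogonal to everything seen at the other three corners.

\begin{proposition}
\label{prop:corner}
Let $V$ be the span of the six vectors $U_{ab},W_{ab}$ with
$(a,b)\in\{(1,2),(2,1),(2,2)\}$. Let $\delta=|\Pi_VW_{11}|/|W_{11}|$ if
$(X_1,Y_1)$ is good, and $\delta=1$ otherwise. There is $C$, depending only on
$\sigma$ and $\ell$, such that
\[
  \norm{\delta}_p\le C\sqrt{p/n}\qquad\text{for }2\le p\le n.
\]
\end{proposition}

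\begin{proof}
For two pairs of indices $(a,b)$ and $(a',b')$, let $I=\mathbf 1_{a=a'}$ and
$J=\mathbf 1_{b=b'}$. The corresponding inputs have correlation $(I+J)/2$. By
Lemma~\ref{lem:concentration}, $\ip{\Phi_{ab}}{\Phi_{a'b'}}$ is within
$C\sqrt{p/n}$ in $L^p$ of
\[
  \kappa_\ell\bigl(\tfrac{I+J}2\bigr)=\kappa_\ell(0)+\lambda(I+J)+\beta IJ.
\]
For $a,b\in\{1,2\}$, the vector $U_{ab}$ is the average of
$\Phi_{a3}+\Phi_{3b}-\Phi_{33}$ over $(X_3,Y_3)$. In an inner product, use this
representation for the first factor, and the same one with the index $4$ for
the second factor. Expanding and applying Jensen's inequality, we obtain
\begin{equation}
\label{eq:gram}
\begin{gathered}
  \ip{W_{ab}}{W_{a'b'}}\approx\beta IJ,\qquad
  \ip{W_{ab}}{U_{a'b'}}\approx0,\\
  \ip{U_{ab}}{U_{a'b'}}\approx\kappa_\ell(0)+\lambda(I+J)
\end{gathered}
\end{equation}
for all indices in $\{1,2\}$, where the largest error $\mathcal E$ satisfies
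$\norm{\mathcal E}_p\le C\sqrt{p/n}$.

If there were no errors, the Gram matrix of the six vectors spanning $V$ would
have two diagonal blocks. One is $\beta$ times the identity. The other
dominates
\[
  \lambda\begin{pmatrix}2&0&1\\0&2&1\\1&1&2\end{pmatrix},
\]
whose least eigenvalue is $(2-\sqrt2)\lambda$. We would also have
$|\Phi_{11}|=1$ and $\ip{W_{11}}{\Phi_{11}}=|W_{11}|^2=\beta$. Consequently,
there is $c_0>0$ such that, when $\mathcal E\le c_0$, the point $(X_1,Y_1)$ is
good, $|W_{11}|\ge c_0$, and the true Gram matrix has least eigenvalue at
least $c_0$. By \eqref{eq:gram}, the inner product of $W_{11}$ with each of the
six vectors is at most $\mathcal E$ in absolute value. So in this case
$|\Pi_VW_{11}|^2\le6\mathcal E^2/c_0$ and $\delta\le C\mathcal E$. When
$\mathcal E>c_0$, we have $\delta\le1\le\mathcal E/c_0$.
\end{proof}

\section{Correlation Estimates and the General Lower Bound}
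\label{sec:lower}

Define
\[
  \cor_r(u)=\sup\{\ip{u}{N}:N\in\cR_r,\ \norm{N}\le1\}.
\]
Since $\cR_r$ is closed under scalar multiplication,
\begin{equation}
\label{eq:pythagoras}
  \err_r(u)^2=\norm{u}^2-\cor_r(u)^2.
\end{equation}
To bound the correlation, we show that the high-degree mass of $u$ is carried
by a kernel with small singular values.

\begin{proposition}
\label{prop:flat}
Let $u$ and $M$ be as in Theorem~\ref{thm:general}, and let $j$ be an integer
with $1\le j\le\min\{\beta k/4,\,n/3\}$. There is a random kernel $K$ such that
\begin{align}
  \E\norm{u^\sharp-K}^2
  &\le\norm{Q_{<k}u}_2^2+e^{-\beta k/16}\norm{Q_{\ge k}u}_2^2+M^2(Cj/n)^j,
  \label{eq:remainder}\\
  \E\norm{K}_\square^4&\le M^4(Cj/n)^{j/2},
  \label{eq:box}
\end{align}
where $C$ depends only on $\sigma$ and $\ell$.
\end{proposition}

\begin{proof}
Fix $F$ and $A_1,\ldots,A_\ell$. At a good point $(x,y)$, apply
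Lemma~\ref{lem:direction} with
\[
  v=\frac{\Phi}{|\Phi|},\qquad e=\frac{W}{|W|},\qquad
  G(t)=F\Bigl(\frac{x+y}{\sqrt2},\,|\Phi|\,t\Bigr).
\]
Then $S=u^\sharp(x,y)$ and $\tau^2>\beta/2$. Set $K(x,y)=S'$ at good points and
$K(x,y)=0$ elsewhere. This is jointly measurable in $(x,y)$ and the weights,
since $S-S'$ is a finite Hermite sum whose coefficients are integrals of $G$.

For $q\ge k$, the Chernoff bound gives
\[
  \Pr\bigl(\Bin(q,\tau^2)<j\bigr)
  \le\Pr\bigl(\Bin(k,\beta/2)<\beta k/4\bigr)\le e^{-\beta k/16}.
\]
The degree-$q$ component of $u^\sharp(x,y)$ in $A$ is $(P_qG)(Av)$. By
Lemma~\ref{lem:direction}(a), the good points therefore contribute at most the
first two terms of \eqref{eq:remainder}. With $\delta$ as in
Proposition~\ref{prop:corner}, a random point fails to be good with
probability at most $\E\delta^{3j}$. By H\"older's inequality, these points
contribute at most $M^2\norm{\delta}_{3j}^{2j}\le M^2(Cj/n)^j$. This proves
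\eqref{eq:remainder}.

Next, $\E\norm{K}_\square^4=\E[K_{11}K_{12}K_{21}K_{22}]$. Let $\E_A$ denote
expectation over $A$ alone, and put $\mu_{ab}=(\E_A|u^\sharp_{ab}|^6)^{1/6}$.
The variable $K_{ab}$ depends on $A$ only through $AU_{ab}$ and $AW_{ab}$. Thus
$K_{12}K_{21}K_{22}$ is a function of $A\Pi_V$, where $V$ does not depend on
$A$. We may therefore replace $K_{11}$ by $\E_A[K_{11}\mid A\Pi_V]$. H\"older's
inequality with exponents $(2,6,6,6)$ and Lemma~\ref{lem:direction}(b),(c) give
\[
  \bigl|\E_A[K_{11}K_{12}K_{21}K_{22}]\bigr|
  \le(4\delta/\beta)^j\,27^j\,\mu_{11}\mu_{12}\mu_{21}\mu_{22}.
\]
Finally, average over the remaining variables. Since
$\norm{\mu_{ab}}_6\le M$, H\"older's inequality with exponents $(3,6,6,6,6)$
bounds the result by $(108/\beta)^j\norm{\delta}_{3j}^{\,j}M^4$.
Proposition~\ref{prop:corner} now yields \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
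Take $j=\lfloor\beta k/4\rfloor$ and set $\eta=(k/n)^{\beta k/512}$. When $k$
and $n/k$ are large enough, we have $j\ge\beta k/8\ge1$, and the constant of
Proposition~\ref{prop:flat} satisfies $Cj/n\le(k/n)^{1/2}$. Hence
$(Cj/n)^j\le\eta^{32}$. Put
\[
  B^2=\norm{Q_{<k}u}_2^2+e^{-\beta k/16}\norm{Q_{\ge k}u}_2^2\le M^2.
\]

Let $r\le\eta^{-2}$ and $D=\lceil\eta^{-2}\rceil$. For $N\in\cR_r$,
\[
  \ip{u}{N}=\ip{P_{\ge D}u}{N}+\ip{u^\sharp-K}{(P_{<D}N)^\sharp}
  +\ip{K}{(P_{<D}N)^\sharp}.
\]
By \eqref{eq:mehler} and Lemma~\ref{lem:rank}, it follows that
\[
  \cor_r(u)\le D^{-1/2}\norm{\nabla u}+\norm{u^\sharp-K}
  +\sqrt{rD}\,\norm{K}_\square.
\]
Taking $L^2$ norms over the weights and using Proposition~\ref{prop:flat}, we
get
\[
  \norm{\cor_r(u)}_2\le\eta M+(B+\eta^{16}M)+\sqrt2\,\eta^{-2}\cdot\eta^4M
  \le B+4\eta M.
\]
Thus $\E\cor_r(u)^2\le B^2+24\eta M^2$, and \eqref{eq:pythagoras} gives
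\[
  \E\,\err_r(u)^2\ge(1-e^{-\beta k/16})\norm{Q_{\ge k}u}_2^2-24\eta M^2.
\]
For large $k$ and $n/k$ we have $24\eta\le\eta^{1/2}$, so the theorem holds with
$c=\beta/1024$.
\end{proof}

We may assume that $k/n\le1/e$. By \eqref{eq:pythagoras}, the theorem then
implies the following bound, which is the form used below:
\begin{equation}
\label{eq:cor}
  \E\cor_r(u)^2\le\norm{Q_{<k}u}_2^2+2M^2e^{-ck}.
\end{equation}

\section{Depth Separation}
\label{sec:separation}

We first treat $\sigma(t)=\sqrt2\max(t,0)$, with $L\ge3$ fixed and
$C\le k\le n/C$ for a large constant $C$. Three lemmas are needed. The first
provides the test function for the lower bound, and the other two give the
upper bound.

Fix a smooth probability density $\varpi$ supported in $[1,2]$, and let
\[
  \psi(t)=-\int\varpi(\xi)\cos(\xi t)\,d\xi.
\]
This is a Schwartz function with $|\psi|\le1$. It is the second derivative of
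the Schwartz function $\int\varpi(\xi)\xi^{-2}\cos(\xi t)\,d\xi$, so
integration by parts gives
\begin{equation}
\label{eq:kink}
  \int_\R\sigma(t)\psi(t)\,dt=\sqrt2\int\varpi(\xi)\xi^{-2}\,d\xi>0.
\end{equation}
If $(G,G')$ is a centered Gaussian pair whose covariance has least eigenvalue
$\nu$, then for every $\omega>0$,
\begin{equation}
\label{eq:decay}
  \bigl|\E\,\psi(\omega G)\psi(\omega G')\bigr|\le e^{-\nu\omega^2}.
\end{equation}
Indeed, this expectation is an average of the numbers
$\E\cos\bigl(\omega(\xi G\pm\xi'G')\bigr)$ with $\xi,\xi'\ge1$, and
$\xi G\pm\xi'G'$ has variance at least $2\nu$.

Write $\phi=\phi_{L-2}$, $m=m_{L-1}$ and $\omega=4\sqrt k$. Let
$a_1,\ldots,a_m$ be the rows of $A=A_{L-1}$, and set
\[
  f_i=\sigma\bigl(\ip{a_i}{\phi}\bigr),\qquad
  u_i=\psi\bigl(\omega\ip{a_i}{\phi}\bigr),\qquad
  u=\frac1{\sqrt m}\sum_{i=1}^mb_iu_i.
\]
Note that $f=m^{-1/2}\sum_ib_if_i$, with the same $b_i$.

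\begin{lemma}
\label{lem:test}
With probability at least $1-Cn^{-1/2}-e^{-ck}$,
\[
  \ip{f}{u}\ge c\,\omega^{-2}\qquad\text{and}\qquad\norm{u}^2\le C\omega^{-1}.
\]
Moreover, $\E\cor_r(u)^2\le e^{-ck}$ for all $r\le(n/k)^{ck}$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\{z:|\phi(z)|\notin[1/2,2]\}$. By
Lemma~\ref{lem:concentration}, $\E\gamma^d(\mathcal B)\le Ce^{-cn}$. We split
each of the sums
\[
  \ip{f}{u}=\frac1m\sum_{i,j}b_ib_j\ip{f_i}{u_j},\qquad
  \norm{u}^2=\frac1m\sum_{i,j}b_ib_j\ip{u_i}{u_j}
\]
into its diagonal and off-diagonal parts.

For the diagonal parts, condition on $\phi$ and assume that
$\gamma^d(\mathcal B)\le1/n$. This fails with probability at most
$Cne^{-cn}$. For $z\notin\mathcal B$, the variable
$t=\omega\ip{a_i}{\phi(z)}$ is a centered Gaussian with standard deviation in
$[\omega/2,2\omega]$. By homogeneity, $f_i(z)u_i(z)=\sigma(t)\psi(t)/\omega$.
Since $\omega$ is large, \eqref{eq:kink} and the decay of $\psi$ give, at such
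a point $z$,
\[
  \E_A[f_iu_i]\ge c\,\omega^{-2},\qquad
  \E_A[(f_iu_i)^2]\le C\omega^{-3},\qquad
  \E_Au_i^4\le\E_Au_i^2\le C\omega^{-1}.
\]
On $\mathcal B$ we have $|f_iu_i|\le C/\omega$ and $|u_i|\le1$. As $\omega/n$
is small, the same three bounds hold after integration over all $z$. The
diagonal part of $\ip{f}{u}$ is thus an average of $m$ independent terms, each
with mean at least $c\,\omega^{-2}$ and variance at most $C\omega^{-3}$. For
$\norm{u}^2$, the mean and the variance of each term are at most
$C\omega^{-1}$. By Chebyshev's inequality, the diagonal parts satisfy the
stated bounds except with probability $C\omega/m\le Cn^{-1/2}$.

For the off-diagonal parts, let $Z,Z'$ be independent, and put
\[
  R_f=\E_A[f_1(Z)f_1(Z')],\qquad R_u=\E_A[u_1(Z)u_1(Z')].
\]
Averaging over $b$ shows that the two off-diagonal parts have second moments at
most
\[
  2\,\E\ip{f_1}{u_2}^2=2\,\E[R_fR_u]
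  \qquad\text{and}\qquad
  2\,\E\ip{u_1}{u_2}^2=2\,\E R_u^2.
\]
We have $|R_f|\le|\phi(Z)||\phi(Z')|$, so $\norm{R_f}_2\le C$. Except with
probability $Ce^{-cn}$, the Gram matrix of $\phi(Z)$ and $\phi(Z')$ has least
eigenvalue at least $(1-\kappa_{L-2}(0))/2>0$. Hence \eqref{eq:decay} gives
$\norm{R_u}_2\le Ce^{-ck}$. Both off-diagonal parts are therefore at most
$\omega^{-3}$ in absolute value, except with probability $C\omega^6e^{-ck}$.
Since $k$ is large, this proves the first assertion.

For the second, we use \eqref{eq:cor} with $\ell=L-2$. We have
$\E u(Z)^6\le15$ and $\norm{\nabla u}_2\le C\omega$, so we can take
$M=C\omega$. Averaging over $b$ gives $\norm{Q_{<k}u}_2=\norm{Q_{<k}u_1}_2$.
Let $s=|\phi(z)|\ge1/2$, and let $G,G'$ be standard Gaussians with correlation
$1/2$. By \eqref{eq:mehler} and \eqref{eq:decay},
\[
  \E_A\bigl(Q_{<k}u_1(z)\bigr)^2
  \le2^k\,\E\,\psi(\omega sG)\psi(\omega sG')
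  \le2^ke^{-\omega^2/8}\le e^{-k}.
\]
Thus $\norm{Q_{<k}u}_2^2\le e^{-k}+Ce^{-cn}$, and \eqref{eq:cor} completes the
proof.
\end{proof}

\begin{lemma}
\label{lem:tail}
The random ReLU network satisfies $\E\norm{f}^2=1$ and
$\E\norm{P_{\ge k}f}^2\le Ck^{-3/2}$.
\end{lemma}

\begin{proof}
Let $Z,Z'$ be $\rho$-correlated, and write $v_l=\phi_l(Z)$ and
$v_l'=\phi_l(Z')$. Let $\theta_l$ be the angle between these vectors, taken to
be $0$ if one of them vanishes. With $\pi_q=\E\norm{P_qf}^2$, we have
\[
  \Lambda(\rho):=\sum_q\pi_q\rho^q=\E f(Z)f(Z')=\E\ip{v_{L-1}}{v_{L-1}'}.
\]
The arc-cosine formula~\cite{ChoSaul} reads
\[
  \E\bigl[\ip{v_{l+1}}{v_{l+1}'}\bigm|v_l,v_l'\bigr]
  =\ip{v_l}{v_l'}+\frac{|v_l||v_l'|}{\pi}(\sin\theta_l-\theta_l\cos\theta_l).
\]
Since $0\le\sin\theta-\theta\cos\theta\le\theta^3$ on $[0,\pi]$, it follows
that
\begin{equation}
\label{eq:excess}
  0\le\Lambda(\rho)-\rho\le\sum_{l=0}^{L-2}\E\bigl[|v_l||v_l'|\theta_l^3\bigr].
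\end{equation}
In particular $\Lambda(1)=1$. Letting $\rho\uparrow1$ in
$1-\Lambda(\rho)\le1-\rho$ shows that $\sum_qq\pi_q\le1$.

Now take $\rho=1-2/k$. The quantity $\rho^q-1+q(1-\rho)$ is nonnegative for
all $q$, and it is at least $1$ for $q\ge k$. Hence
\[
  \sum_{q\ge k}\pi_q\le\sum_q\pi_q\bigl(\rho^q-1+q(1-\rho)\bigr)
  \le\Lambda(\rho)-\rho.
\]
It remains to bound the right side of \eqref{eq:excess}. Let
$\Delta_l=|v_l-v_l'|$. We have $\E\Delta_0^4\le Ck^{-2}$, and Jensen's
inequality gives $\E\Delta_{l+1}^4\le12\,\E\Delta_l^4$. Moreover,
$\Delta_l^2\ge4|v_l||v_l'|\theta_l^2/\pi^2$. Therefore
\[
  |v_l||v_l'|\theta_l^3
  \le C\Delta_l^3+C\Delta_l^2\,\mathbf 1_{\min(|v_l|,|v_l'|)<1/2}.
\]
The event on the right has probability at most $C/n$, by
Lemma~\ref{lem:concentration}. By H\"older's inequality, the expectation is at
most $Ck^{-3/2}+Ck^{-1}n^{-1/2}\le Ck^{-3/2}$.
\end{proof}

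\begin{lemma}
\label{lem:network}
Let $2\le k\le d/2$. For every polynomial $R$ on $\R^d$ of degree less than
$k$, there is a depth-2 ReLU network $\mathcal N$ of width at most
$(d/k)^{Ck}$ with $\norm{R-\mathcal N}\le\norm{R}/k$. The constant $C$ is
universal.
\end{lemma}

\begin{proof}
We first write $R$ as a combination of ridge functions with controlled
coefficients. Fix $\alpha$ with $1\le|\alpha|=q<k$, and let $i_1,\ldots,i_q$
list each coordinate $i$ exactly $\alpha_i$ times. For independent uniform
signs $\zeta_1,\ldots,\zeta_q$, let
$v=\sum_t\zeta_te_{i_t}/\sqrt{\alpha_{i_t}}$, where $e_i$ are the coordinate
vectors. Then $|v|^2\le q$. Multiply \eqref{eq:ridge} by
$\zeta_1\cdots\zeta_q$ and average over the signs. Only the multi-index
$\alpha$ survives, and we get
\[
  \E_\zeta\Bigl[\zeta_1\cdots\zeta_q\,|v|^qh_q\bigl(\ip{v}{z}/|v|\bigr)\Bigr]
  =q!\,H_\alpha(z)\prod_{i:\,\alpha_i>0}\alpha_i^{-\alpha_i/2},
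\]
where terms with $v=0$ are zero. Since $t^t\le e^tt!$ for positive integers
$t$, this expresses $H_\alpha/\sqrt{\alpha!}$ as a combination of at most $2^q$
ridge functions with profile $g=h_q/\sqrt{q!}$, with coefficients of total
absolute value at most $e^q$. Let $B=\binom{d+k}{k}\le(2ed/k)^k$. By
Cauchy--Schwarz, $R$ is a constant plus a combination of at most $2^kB$ such
ridge functions, with coefficients of total absolute value at most
$e^k\sqrt B\,\norm{R}$.

Next we approximate each profile $g$. We have $\norm{g''}\le k$, and
hypercontractivity gives $\norm{g'}_{L^4(\gamma)}^2\le k3^k$. Divide
$[-\sqrt T,\sqrt T]$ into $T$ equal intervals. On each of them, the Gaussian
density varies by a factor of at most $e^2$. Let $s$ be equal to the average of
$g'$ on each interval, and to zero outside $[-\sqrt T,\sqrt T]$. The
Poincar\'e inequality on each interval and Cauchy--Schwarz on the tails give
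\[
  \norm{g'-s}^2\le\frac{4e^2k^2}{T}+k3^k\bigl(2e^{-T/2}\bigr)^{1/2}
  \le\frac{C_2^k}{T}
\]
for a universal $C_2$. Let $\tilde g$ be the primitive of $s$ with the same
Gaussian mean as $g$. It is a ReLU network of width $T+2$, and the Gaussian
Poincar\'e inequality gives $\norm{g-\tilde g}\le\norm{g'-s}$.

Replace every profile by its approximation, with
$T=\lceil k^2e^{2k}C_2^kB\rceil$. The total error is at most $\norm{R}/k$, and
the width is at most $2^kB(T+2)+1\le(d/k)^{Ck}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
(i) Let $r$ be the largest value allowed in Lemma~\ref{lem:test}. Since
$\E\norm{f}^2=1$, that lemma and Cauchy--Schwarz give
$\E[\norm{f}\cor_r(u)]\le e^{-ck}$. By Markov's inequality,
$\norm{f}\cor_r(u)\le\omega^{-3}$ except with probability $\omega^3e^{-ck}$.
Suppose that this bound and the first assertion of Lemma~\ref{lem:test} both
hold. As $k$ is large, this event has the required probability.

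Since $0\in\cR_r$, it suffices to consider $N\in\cR_r$ with
$\norm{f-N}\le\norm{f}$. Then $\norm{N}\le2\norm{f}$, and
\[
  \norm{f-N}\,\norm{u}\ge\ip{f}{u}-\ip{N}{u}
  \ge c\,\omega^{-2}-2\omega^{-3}.
\]
Because $\norm{u}\le C\omega^{-1/2}$ and $\omega=4\sqrt k$ is large, we conclude
that $\norm{f-N}\ge c\,k^{-3/4}$.

\medskip
(ii) Apply Lemma~\ref{lem:network} to $R=P_{<k}f$. The resulting network
depends linearly on $R$ and satisfies
$\norm{f-\mathcal N}\le\norm{P_{\ge k}f}+\norm{f}/k$. Now use
Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Here $n=d$. For the lower bound in (i), apply Theorem~\ref{thm:relu}(i) with
$k=\lfloor c'\epsilon^{-4/3}\rfloor$ for a small constant $c'$. For the upper
bound, apply Theorem~\ref{thm:relu}(ii) with
$k=\lceil C'\epsilon^{-4/3}\rceil$ for a large constant $C'$, and use Markov's
inequality. If the constant $C$ of the corollary is large enough, both values
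of $k$ are admissible, both values of $\log(d/k)$ are comparable to
$\log(d\epsilon^{4/3})$, and each bound fails with probability at most $0.005$.
For (ii), take the largest admissible $k$ in Theorem~\ref{thm:relu}(i). If
there is none, then $d$ is bounded and the claim is vacuous for large $C$.
\end{proof}

For centered activations, we expand in the weights of the second layer. All the
later layers then raise the degree, while the constants of
Theorem~\ref{thm:general} do not depend on the depth.

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
Let $a=\norm{P_1\sigma}^2<1$ and $\chi=2-a\in(1,2]$. Since $\sigma$ is centered,
$\kappa(\rho)\le a\rho+(1-a)\rho^2$ on $[0,1]$. Therefore, for $\rho\in[0,1)$,
\[
  \frac{\kappa(\rho)}{1-\kappa(\rho)}
  \le\frac{\rho}{1-\rho}\cdot\frac{a+(1-a)\rho}{1+(1-a)\rho}
  \le\frac1\chi\cdot\frac{\rho}{1-\rho}.
\]
Take $k=\lceil\chi^{L/2}\rceil$ and $\rho=1-1/k$. Iterating the last inequality
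gives $\kappa_{L-2}(\rho)\le k\chi^{2-L}\le8\chi^{-L/2}$.

We apply \eqref{eq:cor} to $u=f$, with $\ell=1$, $A=A_2$ and $M=C_1^L$. Let
$f'$ be the network obtained by replacing $A_2$ with a $\rho$-correlated copy.
By \eqref{eq:mehler} in the variable $A_2$, and by
Lemma~\ref{lem:concentration}(b),
\[
  \norm{Q_{<k}f}_2^2\le\rho^{-k}\,\E f(Z)f'(Z)
  \le4\bigl(8\chi^{-L/2}+2C_0^Ln^{-1/2}\bigr).
\]
Suppose that $L$ and $(\log n)/L$ exceed a large constant. Then $k$ is
admissible in Theorem~\ref{thm:general}, $k\le\sqrt n$, and
$C_0^Ln^{-1/2}\le e^{-L}$. With $c$ the constant of that theorem,
\eqref{eq:cor} gives
\[
  \E\cor_r(f)^2\le32\chi^{-L/2}+8e^{-L}+2C_1^{2L}e^{-ck}
  \qquad\text{for all }r\le n^{ck/2}.
\]
Since $k\ge\chi^{L/2}$, there is $c'>0$ such that, for large $L$, the right
side is at most $\frac12e^{-c'L}$ and $ck/2\ge e^{c'L}$. Finally,
$\E\norm{f}^2=\E|\phi_{L-1}(Z)|^2\ge1/2$ by Lemma~\ref{lem:concentration}(a).
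The theorem follows from \eqref{eq:pythagoras}.
\end{proof}

\end{document}
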